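\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\mathrm{val}}

\title{\bf The cost of a large ball constraint in Lasserre's hierarchy for polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lasserre's hierarchy bounds the minimum of a polynomial on a compact semialgebraic set $K\subset\R^n$ by semidefinite relaxations of increasing order. Appending a redundant ball constraint to the description of $K$ makes the hierarchy converge and, as Josz and Henrion showed, closes the duality gap at every order. Any sufficiently large radius $R$ will do. In this note we determine how many relaxation orders can be lost by overestimating $R$. The loss stays bounded if and only if the original description is Archimedean. Otherwise it lies between $(\log R)^{1/(2n-2)}$ and $\log R$, up to constant factors. Both bounds are attained, and so is every rate $(\log R)^{1/k}$ with $k$ an integer between $1$ and $2n-2$. For generic non-Archimedean descriptions the loss is of order $\sqrt{\log R}$.
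\end{abstract}

\section{Introduction}

We study the polynomial optimization problem (POP)
\[
\begin{array}{ll}
\inf_x & f(x)\\
\mathrm{s.t.} & g_i(x)\geq 0,\quad i=1,\ldots,m
\end{array}
\]
where $f$ and the nonzero polynomials $g_i$ belong to $\R[x]=\R[x_1,\ldots,x_n]$. Throughout, the set
\[
K:=\{x\in\R^n : g_i(x)\geq 0,\ i=1,\ldots,m\}
\]
is nonempty and bounded. Lasserre's hierarchy \cite{lasserre} of moment and sum-of-squares (SOS) relaxations converges to the minimum when the description of $K$ is Archimedean, in the following sense.

\begin{assumption}\label{arch}
For some SOS polynomials $\sigma_0,\ldots,\sigma_m$, the set on which $\sigma_0+\sum_i\sigma_ig_i$ is nonnegative is bounded.
\end{assumption}

This can fail although $K$ is bounded. The standard example, due to Jacobi and Prestel \cite{jp}, is
\begin{equation}\label{eq:jp}
x_1-\tfrac12\geq0,\qquad x_2-\tfrac12\geq0,\qquad 1-x_1x_2\geq0.
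\end{equation}
The usual remedy is to append a redundant constraint $R^2-|x|^2\geq0$. Josz and Henrion \cite{jh} proved that the moment and SOS relaxations of order $d$ then have a common value, which we denote by $\val_d(f,R)$, and they recommend always appending such a constraint. Their theorem holds for every ball containing $K$, and the radius at hand may be a gross overestimate. How many relaxation orders does this cost?

Fix $R_0$ such that $|x|<R_0$ on $K$. For $R\geq R_0$, define the \emph{delay} $\delta(R)$ as the least order at which the relaxation with radius $R$ contains an SOS certificate of $R_0^2-|x|^2\geq0$. Substituting this certificate gives
\[
\val_d(f,R)\ \leq\ \val_d(f,R_0)\ \leq\ \val_{d+\delta(R)-1}(f,R)
\]
for every objective and every order. Conversely, for $f=-|x|^2$ we have $\val_d(f,R)\leq-R_0^2$ as long as $d<\delta(R)$, whereas $\val_d(f,R_0)>-R_0^2$ from a fixed order on. So $\delta(R)$ is the number of orders lost in the worst case, up to an additive constant.

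To our knowledge the growth of $\delta(R)$ has not been studied. Work on non-Archimedean descriptions is qualitative: it includes a criterion in terms of valuations \cite{jp,pd} and decision procedures derived from it \cite{cabral,wagner}. Effective versions of Putinar's theorem, such as \cite{bmp}, bound the order in terms of the accuracy $\varepsilon$. The optimal bound $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ was obtained recently by Taveira Blomenhofer et al.\ \cite{optimal} and by Zhao and Gan \cite{zg}, with constants that depend on all the constraints, including the ball. When the $g_i$ are homogeneous, we can scale to the unit ball and take $\varepsilon=R_0^2/R^2$, which yields $\delta(R)=O(R\log^2R)$. An order logarithmic in a parameter appears in \cite{hlm}, for a univariate POP with a fixed ball and a degenerating constraint.

We prove that the delay is bounded under Assumption \ref{arch}, and that for every other description
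\[
c\,(\log R)^{1/(2n-2)}\ \leq\ \delta(R)\ \leq\ C\log R
\]
for large $R$ (Theorems \ref{th:log} and \ref{th:lower}). Example (\ref{eq:jp}) attains the upper bound. Each rate $(\log R)^{1/k}$, $k=1,\ldots,2n-2$, occurs in $n$ variables, so the lower bound is sharp as well (Theorem \ref{th:all}). A generic non-Archimedean description has delay of order $\sqrt{\log R}$ (Theorem \ref{th:generic}). Thus the number of orders lost is at most proportional to the number of digits of $R$.

Several ingredients have precedents. The upper bound reweights pseudo-moments by squares, a technique used by Barak, Kothari and Steurer \cite{bks}. Lemma \ref{lem:signs} disposes of products of constraints at logarithmic cost, which Zhao and Gan \cite[Section 5]{zg} achieve on the SOS side by rational approximation. The lower bound makes the valuation criterion of Jacobi and Prestel quantitative. It uses the classical device of forcing positivity by rapidly varying moments, see \cite{boas}.

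\section{Proof of the upper bounds}

Put $g_0:=1$ and $w:=1+|x|^2$. We use the following sets:
\begin{itemize}
\item $Q_d$: the sums $\sum_{i=0}^m\sigma_ig_i$ with $\sigma_i$ SOS and $\deg(\sigma_ig_i)\leq2d$;
\item $Q$: the union of the $Q_d$, called the quadratic module generated by the $g_i$;
\item $Q_d(R)$: the same as $Q_d$, with the additional constraint $R^2-|x|^2$;
\item $\mathcal P_d(R)$: the linear functionals $L$ on polynomials of degree at most $2d$ that are nonnegative on $Q_d(R)$ and satisfy $L(1)=1$.
\end{itemize}
In this notation $\delta(R)=\min\{d: R_0^2-|x|^2\in Q_d(R)\}$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $d$, $R$ or $L$. Asymptotic statements about $\delta$ refer to $R\to\infty$.

\begin{lemma}\label{lem:psatz}
Let $p\in\R[x]$ be positive on $K$. Then $p=\sum_{e\in\{0,1\}^m}\sigma_e\,g_1^{e_1}\cdots g_m^{e_m}$ with $\sigma_e$ SOS. For every $R>0$ we have $p\in Q_d(R)$ for some $d$. Under Assumption \ref{arch} we have $p\in Q$.
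\end{lemma}

These are the theorems of Schm\"udgen \cite{schmuedgen} and Putinar \cite{putinar}. They show that $\delta(R)$ is finite, and bounded under Assumption \ref{arch}.

\begin{lemma}\label{lem:pv}
Let $\tilde p,\tilde h_1,\ldots,\tilde h_l$ be forms of even degrees in $(x_0,x)$, and let $p,h_1,\ldots,h_l$ be their restrictions to $x_0=1$. Suppose that $\tilde p>0$ at every point of the unit sphere where all $\tilde h_j\geq0$. Then, for all large $M$, the polynomial $w^Mp$ lies in the quadratic module generated by the $h_j$.
\end{lemma}

Lemma \ref{lem:pv} is due to Putinar and Vasilescu \cite{pv}. It follows from Putinar's theorem on the sphere by symmetrizing the certificate and evaluating it at $(1,x)/\sqrt w$.

\begin{lemma}\label{lem:jh}
If $|x|\leq R$ on $K$, $d\geq1$, and $f$ and the $g_i$ have degree at most $2d$, then
\[
\inf\{L(f):L\in\mathcal P_d(R)\}=\sup\{z\in\R:f-z\in Q_d(R)\}.
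\]
\end{lemma}

This is the strong duality theorem of \cite{jh}. It allows us to estimate the delay on the moment side.

\begin{lemma}\label{lem:bridge}
If $L(|x|^2)>R_0^2$ for some $L\in\mathcal P_d(R)$, then $\delta(R)>d$. If $L(|x|^2)\leq\rho$ for all $L\in\mathcal P_d(R)$, then $\delta(R)\leq d+C_\rho$, where $C_\rho$ does not depend on $d$ or $R$.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, we may increase $d$ by a constant so that Lemma \ref{lem:jh} applies. It gives $\rho+1-|x|^2\in Q_d(R)$. By Lemma \ref{lem:psatz}, $R_0^2-|x|^2$ has a fixed certificate in terms of the $g_i$ and $\rho+1-|x|^2$. Substitute the first certificate into the second.
\end{proof}

In particular, another choice of $R_0$ changes $\delta$ by a bounded amount.

Write $p\preceq p'$ when $p'-p$ is SOS. We shall use three elementary facts without further comment. First, if $\deg p\leq2s$ then $p\preceq Cw^s$ for some $C$, because $\pm2x^{\alpha+\beta}\preceq x^{2\alpha}+x^{2\beta}$. Second, if $h$ is a fixed element of $Q$, then $hp^2\in Q_{\deg p+C}$ for all $p$. Third, if $h\in Q$, $\sigma$ is SOS and $L\in\mathcal P_d(R)$, then the numbers $\mu_i=L(\sigma h^i)$ are nonnegative and satisfy $\mu_i^2\leq\mu_{i-1}\mu_{i+1}$, as long as the order $d$ is large enough for the polynomials involved. This is the Cauchy--Schwarz inequality. When the $\mu_i$ are positive, it says that the ratios $\mu_{i+1}/\mu_i$ are nondecreasing.

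\begin{lemma}\label{lem:signs}
Let $h_1,\ldots,h_m\in\R[x]$, let $B\geq1$, and let $N\geq1$ be an integer. Suppose that a linear functional $\Lambda$ satisfies
\[
0\leq\Lambda(p^2)\leq\Lambda(h_jp^2)\leq B\,\Lambda(p^2),\qquad j=1,\ldots,m,
\]
for all polynomials $p$ of degree at most $2mN$ in $h_1,\ldots,h_m$. Then, for each $e\in\{0,1\}^m$, the proportion of $\alpha\in\{0,\ldots,N-1\}^m$ with $\Lambda(h^{2\alpha+e})<0$ is at most $m^2\log B/(2N)$.
\end{lemma}

\begin{proof}
If $\Lambda(1)=0$, all these numbers vanish by Cauchy--Schwarz. Otherwise we measure lengths and angles with the semidefinite form $(p,p')\mapsto\Lambda(pp')$. The monomials $h^\beta$, $\beta\in\{0,\ldots,N\}^m$, have positive length, since $h_j^2-1=(h_j-1)^2+2(h_j-1)$.

Fix $j$, and fix $\beta$ with $\beta_j=0$. The numbers $\mu_i=\Lambda(h^{2\beta}h_j^i)$ are positive and their ratios $r_i=\mu_{i+1}/\mu_i$ satisfy $1\leq r_0\leq\cdots\leq r_{2N}\leq B$. The angle $\theta_i$ between $h^\beta h_j^i$ and $h^\beta h_j^{i+1}$ is acute, and $\cos^2\theta_i=r_{2i}/r_{2i+1}$. As $\theta^2\leq-\log\cos^2\theta$, we get
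\begin{equation}\label{eq:angles}
\sum_{i=0}^{N-1}\theta_i^2\leq\sum_{i=0}^{N-1}\log\frac{r_{2i+1}}{r_{2i}}\leq\log B.
\end{equation}
Now pass from $h^\alpha$ to $h^{\alpha+e}$ by multiplying successively by $h_1^{e_1},\ldots,h_m^{e_m}$. By (\ref{eq:angles}), the sum of the squares of the $m$ successive angles has mean at most $m\log B/N$ over $\alpha$. If $\Lambda(h^{2\alpha+e})<0$, these angles add up to more than $\pi/2$ by the triangle inequality, so the sum of their squares exceeds $2/m$. Markov's inequality gives the result.
\end{proof}

\begin{theorem}\label{th:log}
For every description of $K$ we have $\delta(R)=O(\log R)$.
\end{theorem}

\begin{proof}
Write $R_0^2-|x|^2=\sum_e\sigma_eg^e$ as in Lemma \ref{lem:psatz}. Choose $s\geq1$ with $2s\geq\max_e\deg\sigma_e+\sum_j\deg g_j$, and set
\[
h_j:=1+w^sg_j,\qquad\tau_e:=\sigma_ew^{s(m-|e|)}.
\]
Expanding the products shows that $\sum_e\tau_eh^e$ differs from $w^{sm}(R_0^2-|x|^2)$ by a polynomial of degree at most $2sm$. Hence there is a constant $\rho$ such that
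\begin{equation}\label{eq:pert}
\sum_e\tau_eh^e\preceq w^{sm}(\rho-w).
\end{equation}
Choose $C_1\geq1$ with $h_j\preceq C_1w^{2s}$ and $h_j^2\preceq C_1w^{4s}$ for all $j$, and let
\[
B:=C_1(1+R^2)^{2s},\qquad N:=\lceil2^mm^2\log B\rceil,\qquad J:=4smN.
\]
Then $h_j-1\in Q$ and $B-h_j\in Q_{2s}(R)$. All the certificates used below have degree $O(N)$. We take $d=O(N)=O(\log R)$ large enough to accommodate them, and consider any $L\in\mathcal P_d(R)$.

Apply Lemma \ref{lem:signs} to each of the $2^m$ functionals $p\mapsto L(w^{2J}\tau_ep)$, with the corresponding $e$. The exceptional proportions add up to at most $1/2$. So there is a single $\alpha\in\{0,\ldots,N-1\}^m$ such that $L(w^{2J}\tau_eh^{2\alpha+e})\geq0$ for all $e$.

Let $\mu_i:=L(h^{2\alpha}w^i)$. Since $h_j^2-1\in Q$, we have $\mu_i\geq L(w^i)\geq1$. By (\ref{eq:pert}) and the choice of $\alpha$, we have $\mu_{2J+sm+1}\leq\rho\,\mu_{2J+sm}$. All earlier ratios are then at most $\rho$, so $\mu_{2J}\leq\rho^{2J}\mu_0$. Moreover $h^{2\alpha}\preceq(C_1w^{4s})^{mN}\preceq C_1^Jw^J$. Therefore
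\[
L(w^{2J})\leq\mu_{2J}\leq\rho^{2J}\mu_0\leq(\rho^2C_1)^JL(w^J)\leq(\rho^2C_1)^JL(w^{2J})^{1/2}.
\]
It follows that $L(w)\leq L(w^{2J})^{1/(2J)}\leq\rho^2C_1$, and Lemma \ref{lem:bridge} applies.
\end{proof}

The bound improves when the boundedness of $K$ can be read off the terms of highest degree. Let $\hat g_i$ denote the leading form of $g_i$.

\begin{theorem}\label{th:sqrt}
If $\hat g_1,\ldots,\hat g_m$ are not all nonnegative at any point of $\R^n\setminus\{0\}$, then $\delta(R)=O(\sqrt{\log R})$.
\end{theorem}

\begin{proof}
Multiply the constraints of odd degree by powers of $w$ to obtain polynomials $a_j\in Q$ of a common odd degree $D$, and let $b:=\sum_ja_j$. (If there are none, take $b=0$ and $D=1$.) Since
\[
b\cdot a_j(b-a_j)=a_j^2(b-a_j)+(b-a_j)^2a_j\in Q,
\]
multiplication by $b$ maps the quadratic module generated by the $a_j(b-a_j)$ into $Q$.

Homogenize $g_i$ to degree $2\lceil\deg g_i/2\rceil$, and $a_j,b$ to degree $D$. On the unit sphere of $\R^{n+1}$ consider the closed, centrally symmetric sets
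\[
T:=\{\tilde g_i\geq0\ \forall i\},\qquad T_\infty:=T\cap\{x_0=0\},\qquad T':=\{\tilde a_j(\tilde b-\tilde a_j)\geq0\ \forall j\}.
\]
On $T'$ every $\tilde a_j$ lies between $0$ and $\tilde b$. If $(0,u)$ belonged to $T_\infty\cap T'$, all leading forms would thus be nonnegative at $u$ or at $-u$. So $T_\infty\cap T'=\emptyset$, and in particular $\sum_j\tilde a_j^2>0$ on $T_\infty$. By the Stone--Weierstrass theorem, there is a form $\tilde\phi$ of degree $2s>0$ with $|\tilde\phi|<1/4$ on $T_\infty$ and $|1-\tilde\phi|<1/4$ on $T'$. As $K$ is bounded, $|x_0|$ is bounded away from zero on $T\setminus T_\infty$. Lemma \ref{lem:pv} now gives constants $C_1$ and $M$ such that $Q$ contains
\begin{gather}
w^M\big(\tfrac1{16}w^{2s}+C_1-\phi^2\big),\label{eq:q1}\\
b\,w^M\big(\tfrac1{16}w^{2s}-(w^s-\phi)^2\big),\label{eq:q2}\\
w^M\big(C_1+C_1\textstyle\sum_ja_j^2-w^D\big).\label{eq:q3}
\end{gather}

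Suppose that $L\in\mathcal P_d(R)$ satisfies $L(w)\geq16C_1\geq1$. By Lemma \ref{lem:bridge}, it suffices to show that $d=O(\sqrt{\log R})$. Put $y_i:=L(w^i)$ and $b_i:=L(bw^i)$, so that
\begin{equation}\label{eq:ratio}
16C_1\leq y_{i+1}/y_i\leq1+R^2.
\end{equation}
Let $M+2s\leq i\leq d-C$, where $C$ is large enough for the certificates below, and write $i=l+2sk$ with $k=\lfloor(i-M)/(2s)\rfloor$. Multiplying (\ref{eq:q1}) by a geometric sum, then expanding and using (\ref{eq:ratio}), we obtain
\[
L(w^l\phi^{2k})\leq L\big(w^l(\tfrac1{16}w^{2s}+C_1)^k\big)\leq8^{-k}y_i.
\]
In the same way $L(w^{l+D}\phi^{2k})\leq8^{-k}y_{i+D}$, and (\ref{eq:q2}) gives $L(bw^l(w^s-\phi)^{2k})\leq16^{-k}b_i$. Nonnegative binary forms are SOS, so
\[
w^{2sk}\preceq2^{2k-1}\big(\phi^{2k}+(w^s-\phi)^{2k}\big).
\]
Multiplying by $bw^l$, we find $0\leq b_i\leq4^kL(bw^l\phi^{2k})$. By Cauchy--Schwarz and $b^2\preceq Cw^D$,
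\begin{equation}\label{eq:small}
b_i^2\leq16^kL(w^l\phi^{2k})L(b^2w^l\phi^{2k})\leq C\,4^{-k}y_iy_{i+D}.
\end{equation}
On the other hand, $a_j$ and $b-a_j$ lie in $Q$ and $a_j^2\preceq Cw^D$, so
\[
L(a_j^2w^i)^2\leq L(a_jw^i)L(a_j^3w^i)\leq C\,b_ib_{i+D}.
\]
With (\ref{eq:q3}) and (\ref{eq:ratio}) this gives $y_{i+D}^2\leq Cb_ib_{i+D}$. Inserting (\ref{eq:small}) for $i$ and for $i+D$, we arrive at
\[
\frac{y_{i+2D}}{y_{i+D}}\geq c\,16^k\,\frac{y_{i+D}}{y_i}.
\]
Multiply these inequalities as $i$ runs through its range in steps of $D$. Since $k$ grows linearly with $i$, (\ref{eq:ratio}) yields $D\log(1+R^2)\geq cd^2-Cd$.
\end{proof}

\section{Proof of the lower bound}

Let $F$ be a formally real, finitely generated field extension of $\R$, and let $A$ be a nonempty finite subset of $F\setminus\{0\}$. We use the following terms:
\begin{itemize}
\item $A$ is \emph{definite} if its elements all have the same sign in some ordering of $F$;
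\item $A$ is \emph{strongly anisotropic} if no nonempty sum of terms $ap^2$, with $a\in A$ and $p\in F\setminus\{0\}$, vanishes;
\item a \emph{real divisor} is a valuation $v$ of $F$ with value group $\mathbb Z$, trivial on $\R$, whose residue field is formally real and has transcendence degree one less than $F$;
\item given $v$ and $t\in F$ with $v(t)=1$, the \emph{residue sets} $A_0$ and $A_1$ consist of the residues of $at^{-v(a)}$ for those $a\in A$ with $v(a)$ even and odd, respectively. An empty residue set is replaced by $\{1\}$.
\end{itemize}

\begin{lemma}\label{lem:bp}
If $A$ is strongly anisotropic but not definite, then there is a real divisor at which $A_0$ and $A_1$ are strongly anisotropic.
\end{lemma}

This is the local-global principle of Br\"ocker \cite{broecker} and Prestel \cite{prestel}, in a divisorial form that goes back to Sch\"ulting \cite{schuelting}. We recall the reduction. The principle provides a nontrivial valuation with formally real residue field, for which the residues of $A$ in each class of the value group modulo $2$ are strongly anisotropic. Take a smooth projective model of $F$ on which the zeros and poles of $A$ have simple normal crossings. At the center of the valuation, with residue field $\Bbbk$ and suitable regular parameters $t_1,\ldots,t_r$, each $a\in A$ is a unit $u_a$ times a Laurent monomial $t^{\gamma_a}$. For $\gamma_a$ in a given class modulo $2$, the residues of the $u_a$ are strongly anisotropic in $\Bbbk$. Let $v$ be the order along $t_1=0$. Its residue field embeds in $\Bbbk((t_r))\cdots((t_2))$, and comparing lowest terms shows that $A_0$ and $A_1$ are strongly anisotropic.

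To make this quantitative we need norms. Let $V\subset F$ be a finite-dimensional real subspace that contains $1$ and generates the field $F$, and let $V^d$ be the span of the products of $d$ elements of $V$. An \emph{admissible norm} is $\|p\|=\max_\Omega|p|$, where $\Omega$ is a compact nonpluripolar set of complex points of a smooth affine model of $F$ on which $V$ is regular. Real balls and products of circles and discs, in local coordinates, are nonpluripolar.

\begin{lemma}\label{lem:sad}
Any two admissible norms differ on $V^d$ by a factor of at most $C^d$.
\end{lemma}

Indeed, Sadullaev \cite{sadullaev} proved that $\max_{\Omega'}|p|\leq C^{\deg p}\max_\Omega|p|$ for all polynomials $p$, whenever $\Omega,\Omega'$ are compact subsets of an irreducible complex affine variety and $\Omega$ is nonpluripolar in it. We apply this to the variety whose coordinates are a basis of $V$. It is irreducible over $\mathbb C$ because $F$ is formally real.

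We say that $A$ \emph{has exponent} $\kappa\geq1$ if, for every such $V\supset A$ and every admissible norm, there is a constant $C$ with the following property. For each $d\geq1$, some linear functional $\ell$ on $V^{3d}$ satisfies
\begin{equation}\label{eq:exp}
\begin{array}{ll}
\ell(ap^2)\geq\|p\|^2&\text{for }a\in A,\ p\in V^d,\\[2pt]
|\ell(p)|\leq\exp(Cd^\kappa)\|p\|&\text{for }p\in V^{3d}.
\end{array}
\end{equation}
By Lemma \ref{lem:sad} it is enough to check this for one norm. A set with exponent $\kappa$ also has every larger exponent.

\begin{lemma}\label{lem:def}
A definite set has exponent $1$.
\end{lemma}

\begin{proof}
Take a smooth affine model on which $V$ is regular. By the Artin--Lang theorem, it contains a small real coordinate ball $\Omega$ on which all elements of $A$ have the same strict sign. Use the maximum norm on $\Omega$. For $p\in V^d$, Lemma \ref{lem:sad} and Cauchy's estimates give $|\nabla p|\leq C^d\|p\|$ on $\Omega$. So $|p|\geq\|p\|/2$ on a subset of volume at least $c^d$. A multiple $\pm C^d\int_\Omega$ of the integral therefore satisfies (\ref{eq:exp}).
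\end{proof}

\begin{lemma}\label{lem:lift}
Suppose that $A_0$ and $A_1$ have exponent $\kappa$ at a real divisor $v$.
\begin{itemize}
\item[(a)] The set $A$ has exponent $\kappa+2$.
\item[(b)] Let $\xi\in F^n$ satisfy $v(\xi_j)<0$ for some $j$. If $A$ contains $1$ and all nonzero $g_i(\xi)$, then $\delta(R)\geq c(\log R)^{1/(\kappa+1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $V\supset A$. In case (b), let $V$ also contain the $\xi_j$ and $|\xi|^2:=\sum_j\xi_j^2$. Choose a smooth affine model with \'etale coordinates $(t,z)$ such that $v$ is the order along the smooth irreducible hypersurface $t=0$, and $t^bV$ is regular for some integer $b\geq1$. Every $p\in V^d$ has an expansion $p=\sum_{i\geq-bd}p_it^i$. Here $p_i$ is the restriction to $t=0$ of $\partial_t^{\,i+bd}(t^{bd}p)/(i+bd)!$. The derivation $\partial_t$ raises the degree in fixed generators of the coordinate ring by a bounded amount. Hence there is a finite-dimensional subspace $W$ of the residue field such that
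\[
p_i\in W^{d+|i|}\qquad\text{for all $d$, all $p\in V^d$ and all $i$}.
\]
We may assume that $W$ generates the residue field and contains $1$, $A_0$ and $A_1$.

After multiplying $t$ by a positive constant, we may also assume that $(t,z)$ is a holomorphic chart around a closed polydisc $\{|t|\leq2\}\times U$. We use the maximum norms on $\{|t|=1\}\times U$ and on $U$. Cauchy's estimates and Lemma \ref{lem:sad} give $\|p_i\|\leq\|p\|$ and $\|p_i\|\leq2^{-i}C^d\|p\|$ for $p\in V^d$. Take $N=\lambda d$, where the integer constant $\lambda\geq b$ is so large that $2^{-N}C^d\leq1/2$ and $|v(a)|\leq N$ for all nonzero $a\in V$. Then
\begin{equation}\label{eq:head}
\|p\|\leq2\sum_{|i|\leq N}\|p_i\|\leq6N\max_{|i|\leq N}\|p_i\|\qquad\text{for }p\in V^d.
\end{equation}

Let $\ell_0,\ell_1$ be the functionals given by (\ref{eq:exp}) for $A_0,A_1$, with $W$ in place of $V$ and $6N$ in place of $d$. Their norms are at most $H=\exp(Cd^\kappa)$. Write $\ell_i$ for $\ell_{i\bmod2}$. Let $q=\exp(C_2d^\kappa)$, with $C_2$ a large constant, and define on $V^{3d}$
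\[
\ell(p):=\sum_{i\leq3N}\omega_i\,\ell_i(p_i),\qquad\omega_i:=q^{i^2-22Ni}.
\]
The weights satisfy
\begin{equation}\label{eq:weights}
\omega_{i+1}\leq\omega_i/q\quad(i<11N),\qquad
\omega_{\nu+i+j}=q^{-(i-j)^2}\sqrt{\omega_{\nu+2i}\,\omega_{\nu+2j}}.
\end{equation}
For nonzero $a\in V$ with $\nu=v(a)$, and for $p\in V^d$, we have
\begin{equation}\label{eq:sum}
\ell(ap^2)=\sum_{h\geq\nu,\ h+i+j\leq3N}\omega_{h+i+j}\,\ell_{h+i+j}(a_hp_ip_j).
\end{equation}
All three indices lie in $[-N,5N]$, so there are at most $(7N)^3$ terms, and $a_h,p_i,p_j\in W^{6N}$. Put
\[
S_\nu(p):=\max_{-N\leq i\leq5N}\omega_{\nu+2i}\|p_i\|^2.
\]
If $q>6N$, then (\ref{eq:head}), (\ref{eq:weights}) and $\|p_i\|\leq\|p\|$ show that this maximum is attained at some $i\leq N$.

Call a term of (\ref{eq:sum}) principal if $h=\nu$ and $i=j$. By (\ref{eq:weights}), principal terms have modulus at most $H\|a\|S_\nu(p)$, and all other terms have modulus at most $H\|a\|S_\nu(p)/q$. If $a\in A$, then $a_\nu\in A_{\nu\bmod2}$, so each principal term is at least $\omega_{\nu+2i}\|p_i\|^2$. The principal terms with $i\leq N$ all occur in the sum. Taking $C_2$ large, we conclude that
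\begin{equation}\label{eq:two}
\ell(ap^2)\geq\tfrac12S_{v(a)}(p)\quad(a\in A),\qquad
\ell(ap^2)\leq q\|a\|S_{v(a)}(p)\quad(0\neq a\in V).
\end{equation}

The weights with $|i|\leq3N$ lie between $q^{-75N^2}$ and $q^{75N^2}$. By (\ref{eq:head}) and (\ref{eq:two}), $\ell(ap^2)\geq q^{-75N^2}\|p\|^2/(72N^2)$ for $a\in A$ and $p\in V^d$. Also $|\ell(p)|\leq7NHq^{75N^2}\|p\|$ on $V^{3d}$. Since $N^2\log q=O(d^{\kappa+2})$, a multiple of $\ell$ proves (a).

In case (b) we have $0<\ell(1)=\ell_0(1)\leq H$. Define $L(p):=\ell(p(\xi))/\ell(1)$ for $p\in\R[x]$ of degree at most $2d$. By (\ref{eq:two}), $L$ is nonnegative on $Q_d$. If $v(\xi_j)<0$, then $S_0(\xi_j)\geq cq$, so $L(|x|^2)\geq cq/H>R_0^2$ when $C_2$ is large. For the fixed integer $\nu=v(|\xi|^2)$ and $|i|\leq5N$ we have $\omega_{\nu+2i}\leq q^{CN}\omega_{2i}$. So (\ref{eq:two}) also gives
\[
\ell(|\xi|^2p^2)\leq q^{CN}\ell(p^2)\qquad\text{for }p\in V^d.
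\]
Thus $L\in\mathcal P_d(R)$ as soon as $\log R\geq Cd^{\kappa+1}$, and then $\delta(R)>d$ by Lemma \ref{lem:bridge}.
\end{proof}

\begin{theorem}\label{th:lower}
If Assumption \ref{arch} fails, then $n\geq2$ and $\delta(R)\geq c(\log R)^{1/(2n-2)}$.
\end{theorem}

\begin{proof}
In transcendence degree $0$ or $1$, every strongly anisotropic set is definite. This is clear for $F=\R$. In degree $1$, Lemma \ref{lem:bp} would otherwise give a divisor with residue field $\R$ at which $A_0$ and $A_1$ each have constant sign, and then $A$ would be definite in one of the two orderings of $\R((t))$. By induction, Lemmas \ref{lem:bp}, \ref{lem:def} and \ref{lem:lift}(a) now show that a strongly anisotropic set in transcendence degree $k\geq1$ has exponent $2k-1$.

Let $g_*:=|x|^2-R_0^2$. There is no identity $-1=u+\sigma g_*$ with $u\in Q$ and $\sigma$ SOS, since $u$ would be negative outside a ball and Assumption \ref{arch} would hold. So $Q$ and $g_*$ lie in a quadratic module $S$ that is maximal among those not containing $-1$. Its support $\mathfrak p=S\cap-S$ is a prime ideal \cite[Section 5.1]{pd}. Let $F$ be the fraction field of $\R[x]/\mathfrak p$ and let $\xi$ be the image of $x$. If a sum of elements of $S$ lies in $\mathfrak p$, then so does each summand. Hence
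\[
A:=\{1,g_1(\xi),\ldots,g_m(\xi),g_*(\xi)\}\setminus\{0\}
\]
is strongly anisotropic.

Among all pairs $(F,\xi)$ with $\xi\in F^n$ and this property, choose one with least transcendence degree $k$. Then $k\leq n$. The system $g_1,\ldots,g_m,g_*\geq0$ has no solution over $\R$, so by Tarski's principle it has none over an ordered extension. Hence $A$ is not definite, and $k\geq2$. Let $v$ be the divisor given by Lemma \ref{lem:bp}.

If $v(\xi_j)\geq0$ for all $j$, then the nonzero values of $1,g_1,\ldots,g_m,g_*$ at the residue of $\xi$ belong to $A_0$. This contradicts the minimality of $k$. So $v(\xi_j)<0$ for some $j$. The residue sets have exponent $2(k-1)-1\leq2n-3$, and Lemma \ref{lem:lift}(b) completes the proof.
\end{proof}

\section{Proof of sharpness}

We first identify the generic rate.

\begin{theorem}\label{th:generic}
Fix $n$, $m$ and the degrees of the $g_i$. For all coefficients outside a set of Lebesgue measure zero, if $K$ is nonempty and bounded, then either Assumption \ref{arch} holds or $\delta(R)=\Theta(\sqrt{\log R})$.
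\end{theorem}

\begin{proof}
By Sard's theorem, for almost all coefficients, the leading forms that vanish at any given point of the unit sphere have linearly independent gradients there. Any family of leading forms that are nonnegative at a point of the sphere is then positive at a nearby point. The whole family cannot be positive at a point, since $K$ is bounded. So Theorem \ref{th:sqrt} applies.

Jacobi and Prestel proved that Assumption \ref{arch} holds if the leading forms of even degree, or those of odd degree, are nowhere simultaneously nonnegative on the sphere, see \cite{jp} or \cite[Section 6.3]{pd}. If Assumption \ref{arch} fails, each of these two families is therefore positive on a nonempty open set. Take $F=\R(x)$, $\xi=x$, $v=-\deg$, $t=1/x_1$ and $A=\{1,g_1,\ldots,g_m\}$. The residue associated with $g_i$ is $\hat g_i(x)/x_1^{\deg g_i}$, so both residue sets are definite. Lemmas \ref{lem:def} and \ref{lem:lift}(b) give $\delta(R)\geq c\sqrt{\log R}$.
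\end{proof}

The second case occurs on a nonempty open set of coefficients. Indeed, both bounds in the proof apply to the constraints $1+x_1\pm2x_2\geq0$, $1+x_2^2-x_1^2\geq0$ and to all small perturbations with the same degrees.

We now turn to the extreme rates.

\begin{lemma}\label{lem:jp}
Description (\ref{eq:jp}) and the description $G_1:=\{x_1,x_2,-x_1x_2\}$ of the origin both have $\delta(R)=\Theta(\log R)$. The subset $G_1\cup\{1,1-|x|^2\}$ of $\R(x_1,x_2)$ has exponent $2$.
\end{lemma}

\begin{proof}
For $\tau>0$ define
\[
\ell(x^\gamma):=(-1)^{\gamma_1\gamma_2}\omega_\gamma,\qquad\omega_\gamma:=10^{\gamma_1^2+\gamma_2^2}\,\tau^{\gamma_1+\gamma_2}.
\]
The sign pattern is the one underlying the example of \cite{jp}. For $a=\pm x^e\in G_1\cup\{1\}$, the matrix $(\ell(ax^{\alpha+\beta}))_{\alpha,\beta}$ has diagonal entries $\omega_{e+2\alpha}$. After scaling to unit diagonal, its entries have modulus $10^{-(\alpha_1-\beta_1)^2-(\alpha_2-\beta_2)^2}$. The off-diagonal row sums are at most $(\sum_{j\in\mathbb Z}10^{-j^2})^2-1<1/2$. Hence, for $p=\sum_\alpha p_\alpha x^\alpha$,
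\begin{equation}\label{eq:diag}
\tfrac12\sum_\alpha\omega_{e+2\alpha}p_\alpha^2\leq\ell(ap^2)\leq\tfrac32\sum_\alpha\omega_{e+2\alpha}p_\alpha^2.
\end{equation}
Applying this with $a=1$ to $x_1p$, $x_2p$ and $p$ gives
\begin{equation}\label{eq:ball}
\ell(|x|^2p^2)\leq6\cdot10^{8d-4}\tau^2\,\ell(p^2)\qquad\text{for }\deg p<d.
\end{equation}
Take $\tau=1$. Then (\ref{eq:diag}) also gives $\ell((x_j-\frac12)p^2)\geq0$, so $\ell\in\mathcal P_d(10^{4d})$ for both descriptions. We may choose $R_0=3$, and $\ell(|x|^2)=2\cdot10^4$. Thus $\delta(R)>d$ for $R\geq10^{4d}$. Theorem \ref{th:log} gives the matching upper bound.

Now take $\tau=10^{-4d}$. By (\ref{eq:diag}) and (\ref{eq:ball}), $\ell(ap^2)\geq\exp(-Cd^2)\sum_\alpha p_\alpha^2$ for $a\in G_1\cup\{1,1-|x|^2\}$ and $\deg p<d$. The moments of degree $O(d)$ have modulus at most $\exp(Cd^2)$. Given a space $V$ with common denominator $h$, make this construction with a large constant multiple of $d$. A multiple of $p\mapsto\ell(h^{4d}p)$ then satisfies (\ref{eq:exp}) with $\kappa=2$. Here we use the maximum norm on a polydisc where $h\neq0$, which is within a factor $C^d$ of the coefficient norm on polynomials of degree $O(d)$.
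\end{proof}

\begin{theorem}\label{th:all}
For all integers $n\geq2$ and $1\leq k\leq2n-2$, there is a description in $n$ variables with $\delta(R)=\Theta((\log R)^{1/k})$.
\end{theorem}

\begin{proof}
Let $G_0$ be the empty set of constraints in one variable, and let $G_1$ be as in Lemma \ref{lem:jp}. Given the set $G_k$ of forms in $x$, introduce one more variable $z$ and put
\[
G_{k+2}:=\{z^{\deg g\bmod2}\,g(x):g\in G_k\}\cup\{z^2-|x|^2,\ x_1+2z,\ x_1-2z\}.
\]
For $k\geq1$, the set $G_k$ describes the origin in $\lceil k/2\rceil+1$ variables. This number is at most $n$ when $k\leq2n-2$. Further variables, each with a constraint $-x_j^2\geq0$, do not change the delay. So it suffices to treat $G_k$.

\emph{Lower bound.} We claim that $A^{(k)}:=G_k\cup\{1,1-|x|^2\}$ has exponent $k+1$. Lemmas \ref{lem:def} and \ref{lem:jp} cover $k=0$ and $k=1$. Let $v$ be the order of vanishing at the origin of $(x,z)$-space, and let $t=z$. In the coordinates $u=x/z$, the residue sets of $A^{(k+2)}$ are $A^{(k)}$ and the definite set $\{u_1+2,u_1-2\}$. So the claim follows from Lemma \ref{lem:lift}(a) by induction. For $v=-\deg$ and $t=1/z$, the set $G_{k+2}\cup\{1\}$ has the same two residue sets. Lemma \ref{lem:lift}(b) gives $\delta(R)\geq c(\log R)^{1/(k+2)}$ for $G_{k+2}$.

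\emph{Upper bound.} By homogeneity, $\delta(R)\leq d$ if and only if $R_0^2/R^2-|x|^2\in Q_d(1)$. So we must show that, for $G_k$ and large $d$,
\begin{equation}\label{eq:eps}
\varepsilon-|x|^2\in Q_d(1)
\end{equation}
holds with $\varepsilon=\exp(-cd^k)$. For $k=1$ this is Theorem \ref{th:log}. For $k=0$, (\ref{eq:eps}) holds with $\varepsilon=1$.

Assume (\ref{eq:eps}) for $G_k$, with $0<\varepsilon\leq1$. Substituting $x/z$ and multiplying by $z^{2d}$, we obtain for $G_{k+2}$
\begin{equation}\label{eq:hom}
z^{2d-2}(\varepsilon z^2-x_1^2)\in Q_d.
\end{equation}
Let $L\in\mathcal P_{3d}(1)$ for $G_{k+2}$, and put $y_i:=L(z^{2i})$ and $b_i:=L(x_1z^{2i})\geq0$. The identity
\[
2x_1(x_1^2-4z^2)=(x_1+2z)^2(x_1-2z)+(x_1-2z)^2(x_1+2z),
\]
followed by Cauchy--Schwarz and (\ref{eq:hom}), gives for $2d-1\leq i<3d$
\begin{align*}
4^db_i\leq L(x_1^{2d+1}z^{2i-2d})&\leq\sqrt{L(x_1^{2d}z^{2i-2d})\,L(x_1^{2d+2}z^{2i-2d})}\\
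&\leq\varepsilon^d\sqrt{y_iy_{i+1}}.
\end{align*}
Next, for all real $s$ and $1\leq i<3d$,
\begin{align*}
0&\leq L\big(z^{2i-2}\big[(x_1-2z)(s+z)^2+(x_1+2z)(s-z)^2\big]\big)\\
&=2s^2b_{i-1}-8sy_i+2b_i,
\end{align*}
so $4y_i^2\leq b_{i-1}b_i$. If $y_1>0$, then all $y_i$ are positive, and these inequalities yield
\[
\frac{y_i}{y_{i-1}}\leq\Big(\frac\varepsilon4\Big)^{4d}\,\frac{y_{i+1}}{y_i},\qquad2d\leq i<3d.
\]
The ratios are nondecreasing, and the ball constraint bounds them by $1$. Hence $y_1\leq(\varepsilon/4)^{4d^2}$, which also holds if $y_1=0$. Since $L(|x|^2+z^2)\leq2y_1$, Lemma \ref{lem:jh} gives (\ref{eq:eps}) for $G_{k+2}$ at order $3d$, with $3(\varepsilon/4)^{4d^2}$ in place of $\varepsilon$. This completes the induction.
\end{proof}

The proof also gives the convergence rate of Lasserre's hierarchy for minimizing $-|x|^2$ subject to $G_k$ and the unit ball constraint. For every $k\geq1$, convergence is not finite and the error at order $d$ is $\exp(-\Theta(d^k))$.

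\section{Conclusion}

A redundant ball of radius $R$ delays Lasserre's hierarchy by $O(\log R)$ orders, uniformly in the objective and in the accuracy sought. The delay is bounded exactly for Archimedean descriptions. For all others it grows at least like $(\log R)^{1/(2n-2)}$, and both bounds are optimal. As far as the relaxation order is concerned, the recommendation of \cite{jh} can thus be followed with a very crude radius. This is a statement about exact values: it does not address the numerical conditioning of the relaxations, and our constants depend on the description and are not explicit. We do not know whether every non-Archimedean description has delay $\Theta((\log R)^{1/k})$ for some integer $k$.

\begin{thebibliography}{99}

\bibitem{bmp} L. Baldi, B. Mourrain, A. Parusi\'nski. On {\L}ojasiewicz inequalities and the effective Putinar's Positivstellensatz. J. Algebra 662, 2025.

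\bibitem{bks} B. Barak, P. K. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. Proc. ACM Symposium on Theory of Computing, 2017.

\bibitem{boas} R. P. Boas. The Stieltjes moment problem for functions of bounded variation. Bull. Amer. Math. Soc. 45:399--404, 1939.

\bibitem{broecker} L. Br\"ocker. Zur Theorie der quadratischen Formen \"uber formal reellen K\"orpern. Math. Ann. 210:233--256, 1974.

\bibitem{cabral} M. E. Canto Cabral. Archimedean quadratic modules: a decision procedure in dimension two. PhD thesis, Universit\"at Konstanz, 2005.

\bibitem{hlm} D. Henrion, A. Le Franc, V. Magron. Slow convergence of the moment-SOS hierarchy for an elementary polynomial optimization problem. arXiv:2403.08329, 2024.

\bibitem{jp} T. Jacobi, A. Prestel. Distinguished representations of strictly positive polynomials. J. Reine Angew. Math. 532:223--235, 2001.

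\bibitem{jh} C. Josz, D. Henrion. Strong duality in Lasserre's hierarchy for polynomial optimization. Optim. Lett. 10:3--10, 2016. arXiv:1405.7334.

\bibitem{lasserre} J. B. Lasserre. Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11:796--817, 2001.

\bibitem{prestel} A. Prestel. Lectures on formally real fields. Lecture Notes in Mathematics 1093, Springer, 1984.

\bibitem{pd} A. Prestel, C. N. Delzell. Positive polynomials. Springer, 2001.

\bibitem{putinar} M. Putinar. Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J. 42:969--984, 1993.

\bibitem{pv} M. Putinar, F.-H. Vasilescu. Solving moment problems by dimensional extension. Ann. of Math. 149:1087--1107, 1999.

\bibitem{sadullaev} A. Sadullaev. An estimate for polynomials on analytic sets. Math. USSR Izv. 20:493--502, 1983.

\bibitem{schmuedgen} K. Schm\"udgen. The $K$-moment problem for compact semi-algebraic sets. Math. Ann. 289:203--206, 1991.

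\bibitem{schuelting} H.-W. Sch\"ulting. Prime divisors on real varieties and valuation theory. J. Algebra 98:499--514, 1986.

\bibitem{optimal} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

\bibitem{wagner} S. Wagner. Archimedean quadratic modules: a decision problem for real multivariate polynomials. PhD thesis, Universit\"at Konstanz, 2009.

\bibitem{zg} Y. Zhao, T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.

\end{thebibliography}

\end{document}
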